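\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Remarknn}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Error Bound for\\ Deep Limit Model-free Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the high probability error bound of Wu and Politis for a Deep Neural Network (DNN) estimator of the transformation in Model-free prediction. The existing proof imports two substantial results: an approximation theorem based on bit extraction and a localized empirical process argument. We use neither. We fit the target only at the sample points, by rounding the input and performing two table lookups. One exponential moment calculation then turns the training error into the true error. The network class, rates and confidence levels are those of the original theorem. Apart from textbook measure theory and probability, the only result quoted is Warren's bound on sign patterns of polynomials, on which the original proof also depends.
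\end{abstract}

\section{Introduction}\label{Sec:Intro}
Regression studies how a response $Y\in\R$ depends on predictors $X\in\R^d$. When the aim is to predict a future response, the Model-free (MF) principle of \citet{politis2015} replaces a regression equation by a transformation between the data and $i.i.d.$ reference variables. In the Deep Limit Model-free (DLMF) method of \citet{wu2024}, the response is represented as $Y=H_0(X,Z)$ with a reference variable $Z\in\R^p$, and $H_0$ is estimated by a least squares DNN $\Hh$. The main theorem of that work, its Theorem 3.1, says that $\Hh$ is consistent and that, for Lipschitz $H_0$, its squared $L^2$ error is $O(n^{-2/(\tau+d+p)})$ with high probability; here $\tau$ is a parameter that fixes the size of the network. The later theorems of that work are built on this bound.

The original proof has two main ingredients. The first is the approximation theorem of \citet{shen2020}, which packs function values into the binary digits of the weights, extracts the digits layer by layer, and then repairs the network near the boundaries of the grid cells. The second is the localization analysis of \citet{farrell2021}, together with the pseudo-dimension bound of \citet{bartlett2019}. Both ingredients have lighter counterparts today. \citet{nagler2026} sharpened the approximation theorem and simplified its standard components, although the construction still uses bit extraction and a boundary repair. Localization can be replaced by the offset processes of \citet{liang2015}; see \citet{duan2023} and the review of \citet{jiao2026} for applications to DNN.

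In this paper, we show that the general approximation theory can be dropped altogether. There are two reasons: (1) a least squares estimator is compared with its competitors only on the sample, so we may design a discontinuous network and convert it to a ReLU network that agrees with it at finitely many points; (2) the prescribed depth is of order $\log n$, so bit extraction contributes only one factor of $\log n$ to the number of grid cells. The same factor is gained by storing each short pattern of function values once. The resulting approximant is a multiple of
\begin{equation}\label{Eq:lookup}
T_2\bigl(j+T_1(\lfloor j/r\rfloor)\bigr);
\end{equation}
$j$ is the index of the grid cell containing the input; $T_2$ is a list of patterns of length $r$; $T_1$ is a list of pointers into $T_2$.

Several of the underlying ideas are known. Reusing patterns is the cache method of \citet{yarotsky2017a,yarotsky2017b}, who traces it to \citet{shannon1949}; see also \citet{daubechies2022}. These cache constructions treat functions of one variable and are the closest precedents of \eqref{Eq:lookup}; the first also passes through a discontinuous activation. Numbering the cells by a single index is taken from \citet{shen2020}. That width $N$ and depth $J$ can store on the order of $N^2J$ numbers is known from \citet{yun2019} and \citet{daubechies2022}. Our statistical step combines the layerwise count of \citet{bartlett1998} with the symmetrization of \citet{vapnik1971} in offset form. Our contribution is the reduction of the multivariate approximation problem to \eqref{Eq:lookup} and the short complete proof that results.

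The rest of the paper has four parts. Section~\ref{Sec:MF} fixes the setting. Section~\ref{Sec:Bound} states the theorem and its lemmas, and compares the argument with earlier ones. Section~\ref{Sec:Conclu} concludes. All proofs are in Appendix~\ref{App:Proofs}.

\section{Model-free prediction setting}\label{Sec:MF}

\subsection{The transformation function}
Let $Z\sim\text{Uniform}[0,1]^p$ be independent of $X$, and let $H_0$ be a measurable function with $Y=H_0(X,Z)$ almost surely. The noise-outsourcing lemma provides such a representation for any joint law of $(X,Y)$; see \citet{kallenberg2002}. We write $U=(X,Z)$, $D=d+p\geq2$ and $\|f\|^2=\E f(U)^2$. The training sample consists of $i.i.d.$ copies of $(U,Y)$, so that
\begin{equation}\label{Eq:coupling}
Y_i=H_0(U_i)\quad\text{almost surely},\qquad i=1,\ldots,n.
\end{equation}
Distances in $\R^D$ are measured in the maximum norm $|\cdot|_\infty$. We use two assumptions, the second only for rates:
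\begin{itemize}
\item[A1] $X$ takes values in $[-M_2,M_2]^d$, and $H_0$ takes values in $[-M_1,M_1]$.
\item[B1] For some set $E$ with $\mathbb{P}(U\in E)=1$,
\[
\sup\{|H_0(u)-H_0(u')|:\ u,u'\in E,\ |u-u'|_\infty\leq t\}=O(t)\quad\text{as }t\to0.
\]
\end{itemize}
They correspond to A3 and B1 of \citet{wu2024}.

\begin{Remark}
Relation \eqref{Eq:coupling} is also used in the original proof, where $Y$ is replaced by $H_0(X,Z)$ to compute the excess risk. \citet{wu2024} further suggest training with reference variables $Z^*$ drawn independently of $(X,Y)$. That is a different problem, which neither proof covers. Indeed,
\[
\E\bigl(Y-f(X,Z^*)\bigr)^2=\E\operatorname{Var}(Y|X)+\E\bigl(f(X,Z^*)-\E(Y|X)\bigr)^2,
\]
so its risk is minimized by the conditional mean rather than by $H_0$.
\end{Remark}

\subsection{The DNN estimator}
Fix $\tau>0$. For $n\geq2$, the architecture of \citet{wu2024} is given by
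\begin{gather*}
N_1=\left\lceil \frac{n^{\frac{D}{2(\tau+D)}}}{\log n}\right\rceil,\qquad N_2=\lceil\log n\rceil,\\
W=3^{D+3}\max\bigl\{D\lfloor N_1^{1/D}\rfloor,\,N_1+1\bigr\},\qquad L=12N_2+14+2D.
\end{gather*}
Let $\F$ be the class of fully connected networks $f$ with activation $\sigma(t)=\max\{t,0\}$, at most $L$ hidden layers, at most $W$ neurons in each, and $|f|\leq M_1$ on the domain $[-M_2,M_2]^d\times[0,1]^p$. The weights are unrestricted. The estimator is any $\Hh\in\F$ such that
\begin{equation}\label{Eq:ERM}
\Rn(\Hh)\leq\inf_{f\in\F}\Rn(f)+\frac{M_1^2}{n},\qquad\text{where }\ \Rn(f)=\frac1n\sum_{i=1}^n\bigl(Y_i-f(U_i)\bigr)^2.
\end{equation}
This includes every exact minimizer and remains meaningful when the infimum is not attained.

\section{Error bound of the Deep Limit Model-free estimator}\label{Sec:Bound}
We state the theorem in Section~\ref{Subsec:Main}. Section~\ref{Subsec:Approx} shows that the training error of $\Hh$ is small, and Section~\ref{Subsec:Stat} shows that the training error controls the true error.

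\subsection{The high probability error bound}\label{Subsec:Main}

\begin{Theorem}\label{Thm:Main}
Under A1, there is a constant $C=C(D,\tau,M_1,M_2)$ with the following property. For every $n\geq2$, $\gamma>0$, $\Lambda\geq1$ and $\Lambda$-Lipschitz function $h:\R^D\to[-M_1,M_1]$, with probability at least $1-e^{-\gamma}$,
\begin{equation}\label{Eq:oracle}
\|\Hh-H_0\|^2\leq 8\|h-H_0\|^2+C\Bigl(\Lambda^2n^{-\frac{2}{\tau+D}}+n^{-\frac{\tau}{\tau+D}}\log n+\frac{\gamma}{n}\Bigr).
\end{equation}
Moreover, with a constant $C'$ that does not depend on $n$:
\begin{itemize}
\item[(a)] If $\gamma_n=o(n)$, there are numbers $\delta_n\to0$ such that $\|\Hh-H_0\|^2\leq\delta_n$ with probability at least $1-e^{-\gamma_n}$.
\item[(b)] Under B1, if $\tau>1$ and $D\lfloor N_1^{1/D}\rfloor\geq N_1+1$, then $\|\Hh-H_0\|^2\leq C'n^{-\frac{2}{\tau+D}}$ with probability at least $1-\exp\bigl(-n^{\frac{D-1}{\tau+D}}\bigr)$.
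\item[(c)] Under B1, if $\tau>2$ and $D\lfloor N_1^{1/D}\rfloor<N_1+1$, then $\|\Hh-H_0\|^2\leq C'n^{-\frac{2}{\tau+D}}$ with probability at least $1-\exp\bigl(-n^{\frac{D}{\tau+D}}\bigr)$.
\end{itemize}
\end{Theorem}

\begin{Remarknn}[Discussion of Theorem~\ref{Thm:Main}]
Parts (a)--(c) are the three assertions of Theorem 3.1 of \citet{wu2024}; their lower bound on $n$ is not needed. They impose B1, with $\Theta(t)$ in place of $O(t)$, on a continuous function $\Xi$ that their proof identifies with $H_0$. If $\Xi$ is Lipschitz and agrees with $H_0$ only outside a set of probability $\epsilon$, then \eqref{Eq:oracle} still applies, with first term at most $32M_1^2\epsilon$. Part (a) holds for every measurable $H_0$ satisfying A1, with no exceptional set.
\end{Remarknn}

\begin{Remark}
The theorem controls the error averaged over $X$. Theorems 3.2 and 4.1 of \citet{wu2024} concern a prescribed point $x_f$, and we do not claim them. Consistency at such a point requires a restriction on the choice of minimizer. For example, let $X$ be uniform, $M_1=1$, $H_0(x,z)=2z_1-1$ and $\delta=\min_i|X_{i,1}|$. The network $2\sigma\bigl(z_1-\sigma(1-|x_1|/\delta)\bigr)-1$ lies in $\F$ and has zero training error, but at $x_f=0$ it equals $-1$ for all $z\in[0,1]^p$.
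\end{Remark}

From now on we take $M_1=1$ and place the domain of $U$ inside $[0,1)^D$. The affine changes of input and output that achieve this preserve the architecture and change $\Lambda$ by a constant factor. We put
\[
\rho=n^{\frac{1}{\tau+D}},\qquad\text{so that}\qquad \rho^D/n=\rho^{-\tau}.
\]
After this normalization, the letter $C$ and the threshold implicit in ``large $n$'' depend only on $D$ and $\tau$. For large $n$, the definition of the architecture gives
\begin{equation}\label{Eq:budget}
N_1^2N_2\geq\frac{\rho^D}{\log n},\qquad W^2L^2\leq C\rho^D.
\end{equation}

\subsection{The approximation ability of DNN on finite sets}\label{Subsec:Approx}
A \textit{gate} is a unit with output $v\cdot\ind{w\geq0}$, where $v$ and $w$ are affine functions of the preceding layer. With $v=1$ it is a threshold; with $w=0$ it passes $v$ on. A \textit{gate network} has hidden layers of gates and an affine output. Such networks read tables exactly.

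\begin{Lemma}\label{Lem:Table}
Let $N,J$ be positive integers, and let $T(0),\ldots,T(m-1)$ be real numbers with $m\leq N^2J$. A gate network of width $N+3$ and depth $2J$ computes $t\mapsto\bigl(t,T(\lfloor t\rfloor)\bigr)$ on $[0,m)$.
\end{Lemma}

On a finite set of inputs, a gate can be replaced by two ReLU units. Applying this to \eqref{Eq:lookup} gives all the approximation theory we need.

\begin{Lemma}\label{Lem:Approx}
Let $n$ be large, $\Lambda\geq1$, and $h:\R^D\to[-1,1]$ be $\Lambda$-Lipschitz. For every finite $S\subset[0,1)^D$, some $f\in\F$ satisfies $|f-h|\leq C\Lambda/\rho$ on $S$.
\end{Lemma}

\subsection{From training error to true error}\label{Subsec:Stat}
We first count how many essentially different networks there are on a double sample.

\begin{Lemma}\label{Lem:Count}
For large $n$, there is a number $\Nn$ with $\log\Nn\leq C\rho^D\log n$ such that the following holds. Given any $2n$ points of the domain, one can choose at most $\Nn$ members of $\F$ so that every $f\in\F$ is within $1/n$ of one of them at all these points.
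\end{Lemma}

This count enters a single exponential moment bound, which yields the next lemma.

\begin{Lemma}\label{Lem:Transfer}
For large $n$ and every $\gamma>0$, with probability at least $1-e^{-\gamma}$,
\[
\|f-H_0\|^2\leq2\Rn(f)+\frac{12(1+\log\Nn+\gamma)}{n}\qquad\text{for all }f\in\F.
\]
\end{Lemma}

\subsection{Comparison with earlier proofs}
Table~\ref{Table:Compare} lists what each step requires once the results cited by \citet{wu2024} are unfolded. The shortest other route we know combines a current approximation theorem, such as that of \citet{nagler2026}, with an offset inequality. It simplifies the fourth row as we do, but it keeps the constructions in the first three rows. Those theorems do prove more than Lemma~\ref{Lem:Approx}, since they give uniform approximation for all widths and depths. Theorem~\ref{Thm:Main} does not need that generality.

\begin{table}[htbp]
\centering\small
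\caption{Ingredients of the two proofs.}\label{Table:Compare}
\begin{tabular}{lll}
\toprule
Step & Original proof and its sources & This paper\\
\midrule
Storing numbers & continuous piecewise linear fitting & the telescoping sum \eqref{Eq:table}\\
Gaining $\log n$ & binary encoding and bit extraction & a second table lookup\\
Cell boundaries & exceptional region and its repair & the identity \eqref{Eq:gate} on the sample\\
Fast rate & localized Rademacher complexity & the scalar inequality \eqref{Eq:swap}\\
Size of $\F$ & Warren, pseudo-dimension, covering & Warren\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{Sec:Conclu}
We have derived the consistency and the convergence rates of the DLMF estimator from the single inequality \eqref{Eq:oracle}. Two table lookups fit a Lipschitz function on the sample within the prescribed architecture, and one symmetrization carries the fit over to the population. The argument uses two features of the original theorem: the weights are unrestricted, and the depth is logarithmic in the sample size.

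\begin{appendices}
\section{\textsc{Proofs}}\label{App:Proofs}

\begin{proof}[\textsc{\textbf{Proof of Lemma~\ref{Lem:Table}}}]
Pad $T$ with zeros to length $N^2J$, and view it as $NJ$ rows of length $N$. For row $a$, define $\beta_{a,b}$ by $\beta_{a,0}+\cdots+\beta_{a,b}=T(Na+b)$ for $0\leq b<N$, and let
\[
\chi_a=\ind{t\geq Na}-\ind{t\geq N(a+1)}.
\]
Let $I$ be a group of $N$ consecutive rows. One layer of $N+1$ thresholds makes every $\chi_a$, $a\in I$, available as an affine function. A second layer of $N$ gates then gives
\begin{equation}\label{Eq:table}
\sum_{b=0}^{N-1}\Bigl(\sum_{a\in I}\beta_{a,b}\chi_a\Bigr)\,\mathbf{1}\Bigl\{t-N\sum_{a\in I}a\chi_a-b\geq0\Bigr\}.
\end{equation}
If $a=\lfloor t/N\rfloor$ belongs to $I$, this sum is $\sum_{b\leq t-Na}\beta_{a,b}=T(\lfloor t\rfloor)$. Otherwise it is $0$. Split the rows into $J$ such groups and process them one after another. Two further gates in each layer carry $t$ and the running total.
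\end{proof}

\begin{proof}[\textsc{\textbf{Proof of Lemma~\ref{Lem:Approx}}}]
Put $c=\frac{1}{2(\tau+D)}$ and $r=\lceil c\log n\rceil=\lceil\frac12\log\rho\rceil$. Let $K$ be the largest multiple of $r$ not exceeding $c\rho$. For large $n$, we have $K\geq c\rho/2$.

First, we round. Give $k\in\{0,\ldots,K-1\}^D$ the index $j=\sum_{s=1}^Dk_sK^{s-1}$, and set
\[
q_j=\lfloor Kh(k/K)/\Lambda\rfloor\in\{-K,\ldots,K\}.
\]
For $u\in[0,1)^D$, let $j(u)$ be the index of $(\lfloor Ku_1\rfloor,\ldots,\lfloor Ku_D\rfloor)$. Rounding the argument and rounding the value each cost at most $\Lambda/K$, so
\begin{equation}\label{Eq:round}
|\Lambda q_{j(u)}/K-h(u)|\leq2\Lambda/K\leq C\Lambda/\rho.
\end{equation}

Second, we form the tables. Cut $q_0,\ldots,q_{K^D-1}$ into consecutive blocks of length $r$, numbered from $0$. Since $r$ divides $K$, only $k_1$ changes within a block, so successive entries differ by $-1$, $0$ or $1$. Hence there are at most $(2K+1)3^{r-1}$ distinct blocks. Write these end to end as a table $T_2$. Define $T_1(i)$ so that the copy of block $i$ in $T_2$ starts at position $ir+T_1(i)$. Then
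\[
q_j=T_2\bigl(j+T_1(\lfloor j/r\rfloor)\bigr).
\]
Let $T_0$ be the table $0,1,\ldots,K-1$. The length of $T_1$ is $K^D/r\leq\rho^D/\log n$. Since $3^{r-1}\leq\rho^{(\log3)/2}\leq\rho^{0.55}$, the lengths of $T_0$ and $T_2$ are at most $C\rho^{1.55}\log n$. As $D\geq2$, it follows from \eqref{Eq:budget} that all three lengths are at most $N_1^2N_2$ for large $n$.

Now apply Lemma~\ref{Lem:Table} in three stages. Read $T_0$ at $Ku_1,\ldots,Ku_D$ in parallel, which gives $j=j(u)$. Read $T_1$ at $t=j/r$, keeping $t$. Read $T_2$ at $j+T_1(\lfloor j/r\rfloor)$. This computes $\Lambda q_{j(u)}/K$ by a gate network of width $D(N_1+3)$ and depth $6N_2$.

Third, we pass to ReLU units. For fixed real $v,w$ and all large $\lambda$,
\begin{equation}\label{Eq:gate}
v\cdot\ind{w\geq0}=\sigma(\lambda^2w+\lambda+v)-\sigma(\lambda^2w+\lambda),
\end{equation}
because both arguments are eventually positive if $w\geq0$ and eventually negative if $w<0$. Only finitely many pairs $(v,w)$ occur when the gate network runs on $S$. So one $\lambda$ lets us replace every gate by two ReLU units without changing the outputs on $S$. Finally, clip the output to $[-1,1]$ with the layer $y\mapsto\sigma(y+1)-\sigma(y-1)-1$. This does not increase the error in \eqref{Eq:round}. The resulting network has width $2D(N_1+3)\leq W$ and depth $6N_2+1\leq L$, so it belongs to $\F$.
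\end{proof}

\begin{proof}[\textsc{\textbf{Proof of Lemma~\ref{Lem:Count}}}]
Using zero weights and the identity $t=\sigma(t)-\sigma(-t)$, write every member of $\F$ as a network $f_\theta$ with exactly $L$ hidden layers of $W$ neurons. Here $\theta\in\R^\Upsilon$ with $\Upsilon\leq CW^2L$. By \eqref{Eq:budget}, $\Upsilon(L+1)\leq C\rho^D=o(n)$, so $W$, $L+1$ and $\Upsilon$ are at most $n$ for large $n$. By Theorem~\ref{Thm:Warren}, a list of at most $4n^2$ polynomials in $\theta$ of degree at most $n$ then has at most $2(8en^3)^\Upsilon\leq n^{4\Upsilon}$ sign patterns.

Call the given points $u_1,\ldots,u_{2n}$. We refine a partition of $\R^\Upsilon$ one layer at a time, starting from a single cell. Suppose that, on a cell, the inputs of all neurons in layers below $\ell$ have fixed signs at every $u_i$. Each of those neurons then acts as either zero or the identity. Thus the $2nW$ inputs of layer $\ell$ are, on this cell, polynomials in $\theta$ of degree at most $\ell$. Split the cell according to their signs. After layer $L$, each $f_\theta(u_i)$ is a polynomial of degree at most $L+1$ on every cell. Split once more according to the signs of $f_\theta(u_i)-k/n$, for all $i$ and all integers $|k|<n$.

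Each of these $L+1$ rounds uses at most $4n^2$ polynomials per cell. So there are at most $\Nn=n^{4\Upsilon(L+1)}$ final cells, and $\log\Nn\leq C\rho^D\log n$. Two members of $\F$ with parameters in the same cell differ by at most $1/n$ at every $u_i$. Choose one member from each cell that contains any.
\end{proof}

\begin{proof}[\textsc{\textbf{Proof of Lemma~\ref{Lem:Transfer}}}]
Let $g_f=(f-H_0)^2/4$. For $f,f'\in\F$, we have $0\leq g_f\leq1$ and $|g_f-g_{f'}|\leq|f-f'|$. By \eqref{Eq:coupling},
\[
\Delta:=\frac{n}{12}\sup_{f\in\F}\bigl(\|f-H_0\|^2-2\Rn(f)\bigr)=\sup_{f\in\F}\frac13\sum_{i=1}^n\bigl(\E g_f(U)-2g_f(U_i)\bigr).
\]
By continuity in the parameters, the suprema in this proof may be taken over a countable set, so they are measurable. For an independent copy $U_1',\ldots,U_n'$ of the sample, Jensen's inequality gives
\begin{equation}\label{Eq:ghost}
\E e^{\Delta}\leq\E\sup_{f\in\F}\prod_{i=1}^ne^{(g_f(U_i')-2g_f(U_i))/3}.
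\end{equation}
The right side is unchanged if, independently for each $i$, we swap $U_i$ and $U_i'$ with probability $1/2$. Fix the $2n$ points and average over the swaps. Replacing $f$ by its representative from Lemma~\ref{Lem:Count} changes the product by a factor of at most $e$. So the supremum is at most $e$ times the sum of the products over the representatives. For a fixed representative, the factors are independent, and each has a mean of the form
\begin{equation}\label{Eq:swap}
\frac{e^{(a-2b)/3}+e^{(b-2a)/3}}{2}=e^{-(a+b)/6}\cosh\frac{a-b}{2}\leq\exp\Bigl(-\frac{a+b}{6}+\frac{(a-b)^2}{8}\Bigr)\leq1;
\end{equation}
here $a,b\in[0,1]$, so that $(a-b)^2\leq a+b$. Hence \eqref{Eq:ghost} gives $\E e^\Delta\leq e\Nn$. By Markov's inequality, $\Delta\leq1+\log\Nn+\gamma$ with probability at least $1-e^{-\gamma}$.
\end{proof}

\begin{proof}[\textsc{\textbf{Proof of Theorem~\ref{Thm:Main}}}]
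Since $\|\Hh-H_0\|^2\leq4$, any bounded range of $n$ is covered by enlarging the constants. So let $n$ be large. Apply Lemma~\ref{Lem:Approx} with $S=\{U_1,\ldots,U_n\}$ and use the resulting network as a competitor in \eqref{Eq:ERM}. This gives
\begin{equation}\label{Eq:train}
\Rn(\Hh)\leq2\Rn(h)+C\Lambda^2\rho^{-2}+1/n.
\end{equation}
Since $e^t\leq1+2t$ on $[0,1]$, independence gives $\E e^{n\Rn(h)/4}\leq(1+\|h-H_0\|^2/2)^n\leq e^{n\|h-H_0\|^2/2}$. So, with probability at least $1-e^{-\gamma}$,
\begin{equation}\label{Eq:single}
\Rn(h)\leq2\|h-H_0\|^2+4\gamma/n.
\end{equation}
Use both \eqref{Eq:single} and Lemma~\ref{Lem:Transfer} with $\gamma+1$ in place of $\gamma$. With probability at least $1-2e^{-\gamma-1}\geq1-e^{-\gamma}$, they combine with \eqref{Eq:train} to give
\[
\|\Hh-H_0\|^2\leq8\|h-H_0\|^2+C\Bigl(\Lambda^2\rho^{-2}+\frac{\rho^D\log n+\gamma}{n}\Bigr),
\]
which is \eqref{Eq:oracle}.

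For (a), fix $\epsilon>0$. Bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on $\R^D$. After clipping, we therefore have a Lipschitz $h$ with $|h|\leq1$ and $\|h-H_0\|^2\leq\epsilon$. For this $h$ and $\gamma=\gamma_n$, the right side of \eqref{Eq:oracle} is eventually at most $9\epsilon$. Letting $\epsilon$ decrease to $0$ slowly enough with $n$ gives $\delta_n$.

For (b), the condition on $N_1$ implies $N_1<D\sqrt{N_1}$, that is, $N_1<D^2$. Since $N_1\to\infty$, this confines $n$ to a bounded range. The bound then holds surely for a large enough $C'$.

For (c), B1 and boundedness make $H_0$ Lipschitz on $E$, with some constant $\Lambda\geq1$. Following \citet{mcshane1934}, let $h(u)$ be $\inf_{u'\in E}\{H_0(u')+\Lambda|u-u'|_\infty\}$ clipped to $[-1,1]$. This function is $\Lambda$-Lipschitz and equals $H_0$ on $E$, so $\|h-H_0\|=0$. With $\gamma=\rho^D=n^{D/(\tau+D)}$, the right side of \eqref{Eq:oracle} is at most $C(\Lambda^2\rho^{-2}+\rho^{-\tau}\log n)$. This is at most $C'\rho^{-2}$ because $\tau>2$.
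\end{proof}

\begin{Theorem}[Warren's bound]\label{Thm:Warren}
Let $P_1,\ldots,P_m$ be real polynomials of degree at most $k\geq1$ in $\Upsilon\leq m$ variables. As $\theta$ ranges over $\R^\Upsilon$, the sign pattern $(\ind{P_i(\theta)>0})_{i=1}^m$ takes at most $2(2emk/\Upsilon)^\Upsilon$ values.
\end{Theorem}
This form of the result of \citet{warren1968} is Lemma 1 of \citet{bartlett1998}; a proof is given in Theorem 8.3 of \citet{anthony1999}. We apply it with $k=n$ and $m=4n^2$, padding shorter lists with constant polynomials.
\end{appendices}

\end{document}
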